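\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Hardness of $L_1/L_2$ Minimization for Almost Every Gaussian Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing hardness proofs for $L_1/L_2$ minimization encode a hard problem in the sensing matrix, whereas compressive sensing usually draws that matrix at random. We show that the observation vector alone can carry the hardness. Let $A$ be an $m\times n$ Gaussian matrix with $C_0m\le n\le m^{O(1)}$, let the observation $b$ be chosen after $A$, and require inverse-polynomial relative accuracy in the objective. Under the randomized exponential time hypothesis, no polynomial-time algorithm solves the constrained model on a fixed positive fraction of these matrices. The same holds for the unconstrained model with weight $\gamma\asymp m^{-\alpha}\|b\|^2$, for every fixed $\alpha>1/2$. For $1/2<\alpha<3/2$, the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices.

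The exponent $1/2$ cannot be improved. For $\alpha<1/2$, with high probability over $A$, the unconstrained model has a fully polynomial-time approximation scheme that works for every $b$. All results hold with and without nonnegativity constraints.
\end{abstract}

\begin{IEEEkeywords}
Sparse signal recovery, global optimization, Gaussian matrices, NP-hardness, exponential time hypothesis
\end{IEEEkeywords}

\section{Introduction}
Compressive sensing seeks a sparse solution of an underdetermined system $Ax=b$, where $A\in\R^{m\times n}$. Minimizing the number of nonzero entries is NP-hard \cite{Nat}, so one minimizes a surrogate. A popular choice is the scale-invariant ratio $\rho(x)=\|x\|_1/\|x\|_2$ \cite{RWDL,Tao}. It is nonconvex, and the usual algorithms are only guaranteed to approach stationary points.

\subsection{Motivation and related works}
Tao, Zhang and Zhao \cite{TZZ} study the strong NP-hardness of global $L_1/L_2$ minimization through reductions from partition problems. Bhattiprolu \cite{Bha} proves that the minimum of $\rho$ over a subspace cannot be approximated within $2^{\log^{1-\eps}n}$, unless NP has randomized quasi-polynomial algorithms. Hardness is also known for separable concave penalties \cite{Chen} and for $L_1-L_2$ \cite{OY}.

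In all these works the reduction designs the matrix. In compressive sensing it is the user who designs the matrix, often by sampling independent Gaussian entries. Worst-case hardness is compatible with an efficient global algorithm for nearly all such matrices. Hardness with Gaussian designs is known for sparse regression under lattice assumptions \cite{GVV}, but that result concerns a different objective.

\subsection{This paper}
Let $\X=\R^n$ or $\R^n_+$, and let $b\ne0$. We study the two models of \cite{TZZ}, the constrained model
\begin{equation}\label{con}
\min\{\rho(x): x\in\X,\ Ax=b\}
\end{equation}
and the unconstrained model
\begin{equation}\label{unc}
\min_{x\in\X}\ F(x):=\gamma\rho(x)+\tfrac12\|Ax-b\|^2 .
\end{equation}
Rescaling $A$ changes neither optimal value, and $\gamma/\|b\|^2$ is the natural normalized weight. We ask two questions.
\begin{itemize}
\item \emph{Do these models remain hard when $A$ is a typical Gaussian matrix and only $b$ is adversarial?}
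\item \emph{For which weights does (\ref{unc}) remain hard?}
\end{itemize}

Our reductions sample $A$ honestly. They choose $b$ so that all good solutions lie near one sparse vector, where the model becomes a quadratic program with random constraints. They then use $b$ to decide which of those constraints matter.

Several ingredients are borrowed. Checking a quasi-linear PCP from a sublinear amount of information follows Aaronson et al.\ \cite{ABDFS}; see \cite{BBH} for its use in continuous optimization. The cubic encoding of cliques is Nesterov's \cite{Nes}, based on \cite{MS}. Hiding structure near a spectral edge appears in \cite{BKW}. Lemma \ref{vertex} adapts the classical computation for facets of random polytopes \cite{SW}. Our algorithm is a form of iterative hard thresholding \cite{BD} and, as in \cite{LW}, compares the concavity of the penalty with the restricted curvature of the loss.

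\subsection{Our contributions}
Let $A$ be Gaussian with $C_0m\le n\le m^{O(1)}$, and let $\gamma\asymp m^{-\alpha}\|b\|^2$. The lower bounds below concern inverse-polynomial relative accuracy.
\begin{itemize}
\item Under the randomized exponential time hypothesis (rETH), neither (\ref{con}), nor (\ref{unc}) with fixed $\alpha>1/2$, is solvable in polynomial time on a positive fraction of matrices (Theorem \ref{eth}).
\item For $1/2<\alpha<3/2$, this conclusion for (\ref{unc}) needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem \ref{np}).
\item For $\alpha<1/2$, with high probability over $A$, model (\ref{unc}) has a fully polynomial-time approximation scheme for all $b$ (Theorem \ref{easy}).
\end{itemize}

\subsection{Organization}
Section \ref{pre} contains the common tools. Section \ref{bound} treats large weights, and Section \ref{hard} proves the lower bounds. Section \ref{dis} discusses what remains open.

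\section{Preliminary}\label{pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $a_i$ for the columns of $A$, $e_i$ for the coordinate vectors, and $\one_I$ for the indicator of $I$. We set $\rho(0)=1$ and $u_+=\max(u,0)$. The restricted isometry constant of order $k$ is $\delta_k$.

A Gaussian matrix has independent $N(0,1)$ entries. We assume that $n=n(m)$ is computable in time polynomial in $m$ and that $C_0m\le n\le m^K$. Here $C_0$ is a large absolute constant and $K$ is fixed. We put $L=\log m$. Constants $C$ may depend on $K$ and $\alpha$, and $P$ denotes a bound $m^{O(1)}$. Both may change from line to line. ``Whp'' means with probability $1-o(1)$.

\begin{Def}
A solution of accuracy $\eta$ is a point of $\X$ whose objective is at most $1+\eta$ times the infimum. For (\ref{con}) we allow $\|Ax-b\|\le2^{-m}$. Model (\ref{unc}) has exponent $\alpha$ if $\frac12m^{-\alpha}\le\gamma/\|b\|^2\le2m^{-\alpha}$.

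An algorithm solves a model on a positive fraction of Gaussian matrices if there is $p_0>0$ with the following property. For all large $m$, on a set of matrices of probability at least $p_0$, it succeeds with probability at least $2/3$ for every admissible $b$ and $\gamma$. It may read the input to any precision that its running time permits.
\end{Def}

The hypothesis rETH states that 3SAT with $\nu$ clauses has no bounded-error algorithm running in time $2^{o(\nu)}$; see \cite{IPZ}.

\subsection{Preparatory lemmas}
Besides standard concentration and net arguments \cite{Ver}, we use four facts.

(F1) The singular values of a Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \cite{FR}.

(F2) Whp, $A/\sqrt m$ has $\delta_k=O(\sqrt{k\log(en/k)/m})$ whenever this bound is $O(1)$ \cite{FR}. For any matrix $M$, splitting $u$ into sorted blocks of size $k$ gives
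\begin{equation}\label{rip}
\|Mu\|^2\ge\|u\|^2-\delta_{2k}(M)\big(\|u\|+\|u\|_1/\sqrt k\big)^2 .
\end{equation}
Hence whp
\begin{equation}\label{rsc}
\sqrt m\,\|u\|\le C\big(\|Au\|+\sqrt L\,\|u\|_1\big)\quad\text{for all }u.
\end{equation}

(F3) Take $N$ independent samples and a class of sets of VC dimension at most $d$. If $Np\ge Cd\log(2/p)$, then with probability at least $1-e^{-d}$ every set of measure at least $p$ contains at least $Np/2$ samples \cite{LLS}.

(F4) A polynomial of degree at most four in Gaussian variables deviates from its mean by more than $u$ standard deviations with probability at most $Ce^{-\sqrt u/C}$ \cite{Jan}.

Both reductions start from the same linear program. Fix $0<c\le1/10$, and put $s=\lceil m^{1-c}\rceil$ and $S=\{1,\dots,s\}$. For an independent Gaussian vector $a_0$, let $y$ solve
\begin{equation}\label{lp}
\max\{\ip{a_0}{y}: A_S^\top y=0,\ \ip{a_i}{y}\le1\ (i\notin S)\}.
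\end{equation}
When $\X=\R^n$, we also impose $\ip{a_i}{y}\ge-1$. We then change the signs of columns so that tight constraints have value $+1$; this does not affect the signed models.

Let $\Lambda$ index the tight inequalities, and define
\[
B=A_{S\cup\Lambda},\qquad \omega=B^{-1}a_0,\qquad \zeta=A^\top y,\qquad t=1/\|y\|.
\]
Extend $\omega$ by zeros and put $\Sigma=(I+\omega\omega^\top)^{-1}$. Let $A'$ be the projection of $A$ onto $y^\perp$, written in an orthonormal basis depending only on $y$.

\begin{lemma}\label{vertex}
(i) Whp, $|\Lambda|=m-s$, $1\le t\le C\sqrt L$, $\|\omega\|\le C\sqrt L$ and $\|B^{-1}\|\le P$. Moreover, every nontight inequality has slack at least $n^{-2}$.

(ii) Given $(\Lambda,y,\omega)$, the $\zeta_i$ with $i\notin S\cup\Lambda$ are independent $N(0,t^{-2})$ variables conditioned on feasibility.

(iii) Condition also on $\zeta$. Let $\Q$ be the law under which $A'=Z\Sigma^{1/2}$ with $Z$ Gaussian. Any event of $\Q$-probability $O(m^{-4})$ has true conditional probability $O(1/m)$. The event may involve additional independent randomness.
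\end{lemma}

\begin{proof}
By (F3), whp every halfspace $\{a:\ip{a}{u}>1\}$ with $\|u\|=1$ contains a column outside $S$. The feasible set of (\ref{lp}) then lies in the unit ball. Its optimum is almost surely a nondegenerate vertex with positive multipliers.

Fix $\Lambda$ and the signs, and put $\chi=\one_\Lambda$. This basis is optimal exactly when $\omega_\Lambda>0$ and $y=B^{-\top}\chi$ satisfies the remaining inequalities. The latter condition involves the other columns only through $\zeta$. This proves (ii), and shows that their projections onto $y^\perp$ remain independent Gaussian vectors.

Let $\mathcal D$ be the absolute determinant of $B'=A'_{S\cup\Lambda}$ restricted to $\chi^\perp$. The substitution $a_0=B\omega$ has Jacobian $|\det B|=t\|\chi\|\mathcal D$. Rotate the columns so that $\chi$ is the last coordinate direction. The first $m-1$ columns then span $y^\perp$. By the linear Blaschke--Petkantschin formula \cite{SW}, the substitution $B\mapsto(y,B')$ has Jacobian $\mathcal D$ times a function of $t$. Given $(y,\omega)$, the density of $B'$ is therefore proportional to
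\[
\mathcal D^2\exp\big(-\tfrac12\|B'\|_F^2-\tfrac12\|B'\omega\|^2\big).
\]
Under $\Q$, $\mathcal D^2$ is a constant times a product of independent chi-square variables with $1,\dots,m-1$ degrees of freedom. The likelihood ratio thus has second moment $\prod_{l<m}(l+2)/l\le m^2$. The Cauchy--Schwarz inequality gives (iii).

For (i), apply (F2) to $k\asymp m/L$ tight columns. This gives $k\le2m\|y\|^2$, which bounds $t$. Whp $\|\omega_\Lambda\|_1=\ip{a_0}{y}\le\|a_0\|\le2\sqrt m$. Since $\|\omega_S\|_1\le\sqrt s\|\omega\|$, inequality (\ref{rsc}) bounds $\|\omega\|$. The slack bound follows from (ii) and a union bound.

Finally, under $\Q$, the matrix $B\Sigma^{-1/2}$ has one fixed row of norm at least one and $m-1$ Gaussian rows. A rotation makes it block triangular with a square Gaussian block. The least singular value of that block exceeds $m^{-5}$ with probability $1-O(m^{-4})$ \cite{Ede}. Hence $\|B^{-1}\|\le P$ by (iii).
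\end{proof}

From now on we assume the conclusions of (F2) and Lemma \ref{vertex}(i), and that $\|A\|\le P$. The next lemma converts the global problem into a quadratic program.

Let $H\supseteq S$ be disjoint from $\Lambda$ with $|H|\le2s$, and let $I\subseteq\Lambda$. Let $\bar y$ satisfy $\|\bar y\|\le2$, $|\ip{a_i}{\bar y}|\le1/4$ on $H$, and $\ip{a_i}{\bar y}=1$ on $I$. Assume that $\bar y$ has slack at least $1/P$ in the inequalities of (\ref{lp}) outside $H\cup I$. Put $q_i=1-\ip{a_i}{\bar y}$ on $H$, $q_i=0$ elsewhere, and $r=\|q\|\asymp\sqrt s$. Define
\begin{gather*}
\sigma(v)=\ip{q}{v},\qquad \ell(v)=\ip{\bar y}{Av},\qquad
R(v)=\|v\|^2+\frac{2\sigma(v)\ell(v)-\sigma(v)^2}{r^2},\\
\K=\{v: v_I\ge0,\ v_i=0\text{ for }i\notin H\cup I\}.
\end{gather*}
For $0\le\lambda=o(s)$, $\|z\|\le P$ and $\eps>0$, set
\begin{gather}
b=A(q+\eps z)+\lambda\bar y,\qquad \gamma=\lambda r,\label{inst}\\
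\Phi(x)=r\rho(x)+\frac{\|Ax-b\|^2}{2\lambda},\qquad
\Psi(v)=\frac{\|A(v-z)\|^2}{\lambda}-R(v).\nonumber
\end{gather}
Thus $\Phi=F/\lambda$ when $\lambda>0$. When $\lambda=0$, we read $0/0$ as $0$ and a positive number over $0$ as $+\infty$, so that $\Phi$ represents (\ref{con}).

\begin{lemma}\label{local}
Suppose that either (a) $I=\Lambda$ and $z$ is supported on $\Lambda$ with $z_\Lambda\ge1$, or (b) $\lambda\ge1$. Let $\eps$ be a sufficiently small inverse power of $m$, and assume $|\|q\|_1-r^2|\le\eps^3$. Put $\Phi_0=r^2+\eps\ell(z)+\lambda\|\bar y\|^2/2$. Then
\begin{align*}
\inf_{\X}\Phi&\ge\Phi_0+\tfrac12\eps^2\inf_{\K}\Psi-P\eps^3,\\
\Phi(q+\eps v)&\le\Phi_0+\tfrac12\eps^2\Psi(v)+P\eps^3\qquad(v\in\K,\ \|v\|\le P).
\end{align*}
The exponents in $P$ do not depend on $\eps$ or $\lambda$. Also, $\|b\|^2=(1+o(1))mr^2$.
\end{lemma}

\begin{proof}
The last assertion follows from (F2). Write $x=q+u\in\X$, $\sigma=\sigma(u)$ and $\ell=\ell(u)$. Define
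\[
E=\|A(u-\eps z)\|,\qquad \Delta=\|x\|_1-\ip{A^\top\bar y+q}{x}\ge0,\qquad
\psi=\frac{\sigma+\|u\|^2/2}{r^2}.
\]
Then $\|x\|_1=\|q\|_1+\sigma+\ell+\Delta$. For $x\neq0$,
\begin{equation}\label{ident}
\Phi(x)-\Phi_0=\|x\|_1(1+2\psi)^{-1/2}-r^2-\ell+\frac{E^2}{2\lambda}.
\end{equation}
If $\|u\|\le P\eps$, Taylor expansion gives
\begin{equation}\label{taylor}
\Phi(x)-\Phi_0=(1+o(1))\Delta+\frac{E^2}{2\lambda}-\frac{R(u)}2+O(P\eps^3).
\end{equation}
For small $u\in\K$ we have $\Delta=0$, which proves the upper bound. Taking $v=z$ in case (a), or $v=0$ in case (b), shows that we need only consider points with $\Phi(x)\le\Phi_0+P\eps^2\le2r^2$.

Such a point has $\rho(x)\le2r$ and $E\le2r\sqrt\lambda+2\lambda$. Thus $\|u\|_1\le Cr(r+\|u\|)$, and (\ref{rsc}) gives $\|u\|\le Cr^2\sqrt{L/m}=o(r)$. In particular, $|\psi|\le2\|u\|/r=o(1)$. Using $(1+2\psi)^{-1/2}\ge1-\psi$ in (\ref{ident}), we obtain
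\begin{equation}\label{growth}
P\eps^2\ge\frac\Delta2+\frac{E^2}{2\lambda}-4\|u\|^2-\frac{\ell^2}{r^2}.
\end{equation}
Next, $|\ell|\le2E+P\eps$ and $\|u\|_1\le Cr\|u\|+|\ell|+\Delta$. A second use of (\ref{rsc}) yields $\|u\|\le C\sqrt{L/m}\,(E+\Delta)+P\eps$. Multiply by $\|u\|\le r$ and use $\lambda=o(r^2)$ and $r^2L=o(m)$ to get
\[
\|u\|^2+\ell^2/r^2\le o(1)\,(E^2/\lambda+\Delta)+P\eps^2 .
\]
With (\ref{growth}), this gives $\Delta\le P\eps^2$ and $\|u\|\le P\eps$. So (\ref{taylor}) applies.

It remains to move $u$ into $\K$. By the slack assumption, its distance from $\K$ is at most $P\Delta$. In case (b), let $u'$ be its projection onto $\K$. This changes $E^2/\lambda$ by at most $P\eps\Delta$.

In case (a), use $B^{-1}$ to transfer the coordinates outside $H\cup\Lambda$ to $S\cup\Lambda$ without changing $Au$. The resulting vector $\tilde u$ satisfies $\tilde u_\Lambda\ge-\vartheta\eps$, where $\vartheta=P\Delta/\eps\le1$. Then $u'=(1-\vartheta)\tilde u+\vartheta\eps z$ lies in $\K$, and $E$ does not increase.

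In both cases $\|u-u'\|\le P\Delta$, so $R$ changes by at most $P\eps\Delta$. The term $\Delta$ in (\ref{taylor}) absorbs these changes, which proves the lower bound.
\end{proof}

\section{Bound theory and tractability for large weights}\label{bound}
We first bound the support size and the curvature at a global minimizer. We then turn these bounds into an algorithm. In this section $A$ is any matrix, and we assume
\begin{equation}\label{large}
\delta:=\delta_{3k}(A)\le10^{-4},\qquad k\ge4,\qquad \gamma\ge5\|b\|^2/\sqrt k .
\end{equation}

\begin{theorem}\label{curv}
Under (\ref{large}), model (\ref{unc}) has a global minimizer. Every global minimizer $x$ has fewer than $k$ nonzero entries and satisfies $\|x\|\le1.01\|b\|$. If it has at least two nonzero entries, then $\lambda:=\gamma\|x\|_1/\|x\|^3\le0.99$.
\end{theorem}

\begin{proof}
If $F(x)\le F(0)$, then $\|Ax-b\|\le\|b\|$ and $\rho(x)\le1+\sqrt k/10\le0.6\sqrt k$. By (\ref{rip}), $\|Ax\|^2\ge(1-3\delta)\|x\|^2$. This sublevel set is therefore bounded, and lower semicontinuity gives a minimizer.

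Let $x\ne0$ be a minimizer, and change signs so that $x\ge0$. Put $r=\|x\|$, $\rho=\rho(x)$ and $\mu=\gamma/r$. Optimality under scaling gives $\ip{Ax}{b}=\|Ax\|^2$, so $r\le1.01\|b\|$. On the support, stationarity reads
\begin{equation}\label{kkt}
\big(A^\top(b-Ax)\big)_i+\lambda x_i=\mu .
\end{equation}
If there were $k$ such indices, then $\mu\sqrt k\le1.01\|b\|+\mu\rho$, and hence $\mu\sqrt k<3\|b\|$. This contradicts $\mu\sqrt k\ge4.9\|b\|$.

To bound $\lambda$, rescale $x$, $b$ and $\gamma$ so that $r=1$. Then $\mu=\gamma=\lambda/\rho$. Either the largest or the smallest nonzero entry satisfies $(1-\lambda)x_i\ge(1-\lambda)/\rho$. For this index, (\ref{kkt}) gives $(A^\top b)_i\ge1/\rho-\delta$. The inequality $F(x)\le F(e_i/\rho)$ now yields
\[
\lambda(1-1/\rho)\le\tfrac12(1-1/\rho^2)+2\delta .
\]
This gives $\lambda\le0.99$ when $\rho\ge1.05$.

If $\rho<1.05$, let $x_1,x_2>0$ be the two largest entries. Their sum $w$ lies in $[1/\rho,\rho]$. The second-order condition along $e_1+e_2$ gives
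\[
2(1+\delta)\ge\lambda(2+4w/\rho-3w^2)\ge2.32\lambda,
\]
so $\lambda<0.87$.
\end{proof}

\begin{theorem}\label{easy}
Under (\ref{large}), model (\ref{unc}) can be solved to accuracy $\eta$ in time polynomial in $m$, $n$ and $1/\eta$. For Gaussian $A$, whp this holds simultaneously for all $b$ and all
\[
\gamma\ge C\|b\|^2\sqrt{\log(en/m)/m}.
\]
\end{theorem}

\begin{proof}
Vectors with at most one nonzero entry can be optimized directly. Otherwise take $x,\lambda,\mu,r$ as above. By (\ref{kkt}), $\mu\le3\|b\|$. Let $\mathcal S_\mu$ be soft thresholding, or $u\mapsto(u-\mu)_+$ when $\X=\R^n_+$. Stationarity says that
\[
x=\mathcal S_\mu\big(x+A^\top(b-Ax)\big)/(1-\lambda).
\]
Let $\mathcal H_k$ keep the $k$ entries of largest magnitude. For every $(\lambda',\mu'/\|b\|)$ in a grid of mesh $h$ in $[0,0.99]\times[0,3]$, iterate from zero
\[
z^+=\mathcal H_k(u),\qquad u=\mathcal S_{\mu'}\big(z+A^\top(b-Az)\big)/(1-\lambda').
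\]
If $\Omega$ is the union of the supports of $z^+$ and $x$, then $\|z^+-x\|\le2\|(u-x)_\Omega\|$. The map $\mathcal S$ is coordinatewise $1$-Lipschitz in its argument and in its threshold. Therefore
\[
\|z^+-x\|\le200\big(\delta\|z-x\|+\sqrt{2k}\,|\mu-\mu'|+r|\lambda-\lambda'|\big).
\]
At the nearest grid point, $O(\log(1/h))$ steps give $\|z-x\|\le C\sqrt k\,h\|b\|$. Since $\gamma(\rho(z)-\rho(x))\le2\sqrt{2k}\,\mu\|z-x\|$, we obtain
\[
F(z)-F(x)\le Ckh\|b\|^2\le Ck^{3/2}hF(x).
\]
Take $h=\eta/(Ck^{3/2})$ and return the best candidate. The Gaussian statement follows from (F2) applied to $A/\sqrt m$.
\end{proof}

\section{Hardness of $L_1$ over $L_2$ minimization on Gaussian matrices}\label{hard}
Each reduction creates a gap of at least $1/P$ in $\inf_\K\Psi$ around a computable threshold. Lemma \ref{local} turns it into an inverse-polynomial relative gap in the original model. We run the supposed algorithm and test whether its output beats the threshold. On negative instances, whp no point does. On positive instances, the output does with probability bounded away from zero. A constant number of repetitions decides the instance.

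\subsection{Hardness of the constrained model and of all exponents above $1/2$}
We need two further lemmas. The first enlarges the support while preserving the balance condition of Lemma \ref{local}.

\begin{lemma}\label{extra}
Fix $K'>0$. Whp one can find in polynomial time, using only $\zeta$ and $t$, a set $S'$ disjoint from $S\cup\Lambda$ such that
\[
|S'|=(1+o(1))m^{1-2c},\qquad \max_{i\in S'}|\zeta_i|\le\tfrac14,\qquad
\Big|\sum_{i\in S'}\zeta_i(1-\zeta_i)\Big|\le m^{-K'}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{vertex}(ii), whp at least $m$ available indices have $|t\zeta_i|\le1/4$. Given these indices, the variables $t\zeta_i(1-\zeta_i)$ are independent. Their densities are bounded above, and are bounded below on $[-1/8,1/8]$.

Fix an integer $h\ge(K'+2)/c$. Form disjoint blocks, each with $h$ groups of $\lceil m^c\rceil$ indices. In one block, count the choices of one variable per group whose sum has magnitude at most $m^{-K'-1}$. The mean count is of order $m^{ch-K'-1}\ge m$. Two distinct choices both qualify with probability $O(m^{-2K'-2})$, and disjoint choices are independent. By Chebyshev's inequality, the count is positive with probability $1-O(m^{-c})$.

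There are order $m^{1-c}$ blocks. Search them exhaustively, and take one qualifying choice from each of $\lceil m^{1-2c}/h\rceil$ blocks.
\end{proof}

The second lemma tests a satisfying assignment observed through strong Gaussian noise.

\begin{lemma}\label{test}
Given a 3SAT formula with $\nu$ clauses, one can compute $D$ with $\nu\le D\le\nu\log^{O(1)}\nu$ such that the following holds for large $\nu$. For any $\tau>0$ with $D^{0.9}\le\tau^2\le D$, there is a polynomial-time test on $\R^D$ with these properties, where $\xi$ is a Gaussian vector.
\begin{itemize}
\item[(i)] If the formula is satisfiable, there is a unit vector $\theta^*$ such that, for each $|u-\tau|\le1$, the test rejects $\xi+u\theta^*$ with probability at most $D^{-10}$.
\item[(ii)] If it is unsatisfiable, then for each $\|\mu\|\le\tau$ the test accepts $\xi+\mu$ with probability at most $D^{-10}$. For $\mu=0$ this bound holds for every formula.
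\end{itemize}
\end{lemma}

\begin{proof}
The quasi-linear PCP theorem \cite{Din} and the linear-size reductions to Max-Cut \cite{PY} give a bounded-degree graph with $D$ vertices and edge set $\mathcal E$, and a number $\kappa=O(1)$. The minimum of $\sum_{ab\in\mathcal E}v_av_b$ over sign vectors is at most $\kappa D$ in the satisfiable case, and at least $(\kappa+\eps_0)D$ otherwise. Here $\eps_0>0$ is absolute.

Put $\beta=\tau^2/D$, and let $\mathrm{He}_l$ be the monic Hermite polynomials. Define
\[
T_1(g)=\sum_a\big(\mathrm{He}_4(g_a)-2\beta\,\mathrm{He}_2(g_a)+\beta^2\big),\qquad
T_2(g)=\sum_{ab\in\mathcal E}g_ag_b .
\]
Accept if $T_1\le\eps_1\beta^2D$ and $T_2\le(\kappa+\eps_0/2)\beta D$, where $\eps_1>0$ is a small constant. For $g=\xi+\mu$, the means are
\[
m_1=\sum_a(\mu_a^2-\beta)^2,\qquad m_2=\sum_{ab\in\mathcal E}\mu_a\mu_b .
\]
Moreover, $\operatorname{Var}T_1\le C\sum_a(1+\mu_a^6)\le C\big(D+(m_1+\beta^2D)^{3/2}\big)$ and $\operatorname{Var}T_2\le C(D+\|\mu\|^2)$. Since $\beta^2D\ge D^{0.8}$, fact (F4) shows that, for $\|\mu\|\le\tau+1$,
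\[
|T_1-m_1|\le D^{-0.1}(m_1+\beta^2D),\qquad |T_2-m_2|\le D^{-0.1}\beta D
\]
with probability at least $1-D^{-10}$.

An optimal sign vector divided by $\sqrt D$ gives (i). For (ii), the first condition fails if $m_1\ge2\eps_1\beta^2D$, which includes $\mu=0$. Otherwise $\sum_a(|\mu_a|-\sqrt\beta)^2\le m_1/\beta\le2\eps_1\beta D$. As the degree is bounded, $m_2\ge(\kappa+\eps_0-C\sqrt{\eps_1})\beta D$. The second condition then fails.
\end{proof}

\begin{theorem}\label{eth}
Assume rETH. Let $\X=\R^n$ or $\R^n_+$ and $C_0m\le n\le m^K$. Consider model (\ref{con}), or model (\ref{unc}) with any fixed exponent $\alpha>1/2$. There is a constant $C$ such that no polynomial-time algorithm solves it to accuracy $m^{-C}$ on a positive fraction of Gaussian matrices.
\end{theorem}

\begin{proof}
\emph{Construction.} Take $c=\min(\alpha-\frac12,1)/10$, or $c=1/10$ for (\ref{con}). Given a formula, take $D$ from Lemma \ref{test} and put $m=\lceil\exp(D^{0.9}/c)\rceil$. Time polynomial in $m$ is then $2^{o(\nu)}$, and $L\le D$ for large $\nu$.

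Sample $A$, solve (\ref{lp}), and take $S'$ from Lemma \ref{extra} with tolerance $\eps^3$. Write $k=|S'|$. We apply Lemma \ref{local} with $H=S\cup S'$, $I=\Lambda$ and $\bar y=y$. Its balance condition holds because $\|q\|_1-r^2=\sum_{i\in S'}\zeta_i(1-\zeta_i)$.

Set $\lambda=0$ for (\ref{con}) and $\lambda=m^{1-\alpha}r$ for (\ref{unc}). In the latter case $\gamma=(1+o(1))m^{-\alpha}\|b\|^2$. The analysis below uses only $0\le\lambda\le m^{1-9c}$.

Restrict all vectors and matrices to the $m+k$ coordinates $H\cup\Lambda$, and work under $\Q$. Every probabilistic estimate below fails with probability $O(m^{-4})$, so Lemma \ref{vertex}(iii) transfers it to the true law.

The kernel of $Z=A'\Sigma^{-1/2}$ is a uniformly random subspace of dimension $k+1$. Choose a uniformly random orthonormal basis of it and multiply by $(G_0^\top G_0)^{1/2}$, where $G_0$ is an independent Gaussian $(m+k)\times(k+1)$ matrix. The result $G$ is Gaussian and has range $\ker Z$. Denote its rows by $g_i$.

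Let $\Pi$ project onto a fixed three-dimensional space containing $\omega$, $q$ and $\zeta$. By (F1):
\begin{itemize}
\item the singular values of $G$ are $(1+O(m^{-c}))\sqrt m$;
\item the three nonzero singular values of $\Pi G$ are $(1+o(1))\sqrt k$;
\item the $m-1$ singular values of $Z$ are at least $k/(4\sqrt m)$.
\end{itemize}

Define $\tau$ by $me^{-\tau^2/2}=kL^3$, so that $\tau^2\sim4cL\sim4D^{0.9}$. For $i\in\Lambda$, apply the test of Lemma \ref{test} to the first $D$ entries of $g_i$. Put $\tau'=\tau-1/\tau$ and
\[
\tau_i=\begin{cases}\tau'&\text{if $i$ is rejected},\\ 6\sqrt L&\text{if $i$ is accepted},\end{cases}
\qquad z_i=\tau_i+\sqrt k\,\|\Pi e_i\|.
\]
Set $z=0$ outside $\Lambda$. This specifies the instance (\ref{inst}), and case (a) of Lemma \ref{local} applies. By Chernoff's bound, at most $2mD^{-10}$ indices are accepted. Hence
\begin{equation}\label{zflat}
\|z-\tau'\zeta\|\le\sqrt m\,L^{-4}.
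\end{equation}

Write $v=z-w$. Then $v\in\K$ means $w_i\le z_i$ on $\Lambda$. Since $\sigma(z)=0$ and $\ell(z)=\|z\|_1$,
\begin{equation}\label{Y}
Y(w):=\Psi(z-w)+R(z)=\frac{\|Aw\|^2}{\lambda}-R(w)+2\ip{z}{w}+\frac{2\sigma(w)\|z\|_1}{r^2}.
\end{equation}

\emph{Unsatisfiable formulas.} We show that $Y\ge-m(1+CL^{-4})$ at every feasible $w$. We may assume $Y(w)<0$. Put $W=\|w\|+\sqrt m$.

We have $R(w)\le\|w\|^2+\|Aw\|^2/r^2$ and $\|z\|+\|z\|_1/r\le C\sqrt{L}\,m^{(1+c)/2}$. Thus (\ref{Y}) gives $\|Aw\|^2\le\lambda m^cW^2\le m^{1-8c}W^2$.

Decompose $\Sigma^{1/2}w=G\theta+w'$ with $w'\perp\ker Z$. The singular value bounds give $\|w'\|\le Cm^{-2c}W$ and $\sqrt k\|\theta\|\le Cm^{-c}W$. The matrix $\Sigma$ is the identity on $\ker\Pi$, and $\|\Sigma^{-1/2}\|\le C\sqrt L$. Therefore
\begin{equation}\label{near}
\|\Pi w\|+\|w-G\theta\|\le C\sqrt L\,m^{-c}W .
\end{equation}
Now use (\ref{zflat}), $|\ip{\zeta}{w}|\le\|Aw\|$ and $|\sigma(w)|\le r\|\Pi w\|$ in (\ref{Y}). We obtain
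\begin{equation}\label{Ylow}
Y(w)\ge-\|w\|^2-C\sqrt m\,WL^{-4}.
\end{equation}

We claim that $\|\theta\|<1$. For a Gaussian vector $g$ and a unit vector $u$, a Gaussian change of measure and Lemma \ref{test}(ii) give
\begin{align*}
\Pr\big(g\text{ rejected},\ \ip{g}{u}\ge\tau\big)
&\ge e^{-\tau^2/2-1}\Big(\Pr\big(0\le\ip{g}{u}\le1/\tau\big)-D^{-10}\Big)\\
&\ge\frac{kL^{5/2}}{Cm}.
\end{align*}
These events form a class of VC dimension at most $k+2$. By (F3), for every $u$ at least $kL^{5/2}/C$ rejected indices have $\ip{g_i}{u}\ge\tau$.

Suppose $\|\theta\|\ge1$, and take $u=\theta/\|\theta\|$. At each of those indices,
\[
\|\theta\|/\tau\le(G\theta)_i-\tau_i\le(G\theta-w)_i+\sqrt k\,\|\Pi e_i\|.
\]
By (\ref{near}), $W\le C\sqrt m\|\theta\|$. Summing squares and using (\ref{near}) again gives $kL^{3/2}\|\theta\|^2\le CkL\|\theta\|^2$, a contradiction.

Hence $\|\theta\|<1$, and (\ref{near}) gives $\|w\|\le\sqrt m(1+L^{-4})$. The desired bound follows from (\ref{Ylow}).

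\emph{Satisfiable formulas.} We construct a feasible $w$ with $Y(w)\le-m(1+\tau^{-2})$. Pad $\theta^*$ with zeros, and put $\theta_1=(1+\tau^{-2})\theta^*$. All rows satisfy $|\ip{g_i}{\theta^*}|\le5\sqrt L$.

Let $J$ consist of the rejected indices with $\ip{g_i}{\theta^*}\ge\tau-4/\tau$. By a change of measure and Lemma \ref{test}(i), each index lies in $J$ with probability at most $e^{-(\tau-4/\tau)^2/2}D^{-10}$. Chernoff's bound gives $|J|\le CkL^{-7}$. For $i\in\Lambda\setminus J$, we have $\ip{g_i}{\theta_1}\le\tau_i-2/\tau$.

First we repair the constraints in $J$. Let $\theta_2$ be the least-norm vector that vanishes on the first $D$ coordinates and satisfies $\ip{g_i}{\theta_1+\theta_2}=0$ on $J$. The remaining columns of $G$ are independent of $J$ and of the right-hand sides. Thus (F1) gives
\[
\|\theta_2\|\le C\sqrt{|J|L/k}\le CL^{-3}.
\]
The entries of those columns outside the rows $J$ are independent of $\theta_2$. So $|\ip{g_i}{\theta_2}|\le CL^{-5/2}$ for all $i\notin J$.

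Next we move into $\ker A$. Let $\theta_3$ be the least-norm solution of $\Pi G(\theta_1+\theta_2+\theta_3)=0$. Since $\|\Pi G\theta_1\|\le C\sqrt L$, we have $\|\theta_3\|\le CL^{-3}$ and $\|\Pi G\theta_3\|\le\sqrt k$. The vector $\theta_3$ lies in the three-dimensional row space of $\Pi G$, which is independent of $(I-\Pi)G$. Hence, for all $i$,
\[
|(G\theta_3)_i|\le\sqrt k\,\|\Pi e_i\|+CL^{-5/2}.
\]

Thus $w=G(\theta_1+\theta_2+\theta_3)$ satisfies $w_i\le z_i$ on $\Lambda$. Since $\Pi w=0$ and $Zw=0$, we have $A'w=0$ and $\ip{y}{Aw}=0$. It follows that $Aw=0$ and $\sigma(w)=0$. Finally, $m(1+\frac32\tau^{-2})\le\|w\|^2\le2m$. Equations (\ref{zflat}) and (\ref{Y}) give $Y(w)\le-m(1+\tau^{-2})$.

As $\tau^2\le L$, the two cases are separated by at least $m/(2L)$. Lemma \ref{local} completes the reduction. For (\ref{con}), an output with $\|Ax-b\|\le2^{-m}$ cannot evade the lower bound: apply that bound with $\lambda=2^{-m}$, for which the residual term is exponentially small.
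\end{proof}

\subsection{NP-hardness of the unconstrained model for $1/2<\alpha<3/2$}
The preceding reduction embeds a formula of polylogarithmic size. To embed an instance of polynomial size, we work near the lower spectral edge of a submatrix.

Consider a graph with $d$ vertices and edge set $\mathcal E$. Put $D=d+|\mathcal E|$ and $\delta=d^{-8}$, and define
\[
\varphi(u)=\sum_{ab\in\mathcal E}u_au_bu_{ab},\qquad u\in\R^D.
\]
If the clique number is $l$, then $\max_{\|u\|\le1}\varphi(u)=\sqrt{2(1-1/l)/27}$ \cite{Nes}. Indeed, one optimizes the edge variables by Cauchy--Schwarz and then applies the Motzkin--Straus theorem \cite{MS}. On longer vectors, $\varphi$ reads the first $D$ coordinates.

\begin{lemma}\label{steer}
Let $g_1,\dots,g_p$ be independent Gaussian vectors in $\R^{D'}$, where $D\le D'\le C\delta^3p$. Put each $i$ in $J$ independently with probability $\frac12+d^{-5}\varphi(g_i)$, clipped to $[0,1]$. For large $d$, with probability at least $1-e^{-\delta^2p/C}$, every unit vector $u$ satisfies
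\[
\frac1p\sum_{i\in J}\ip{g_i}{u}_+^2=\frac14+\sqrt{\frac2\pi}\,d^{-5}\varphi(u)+O(\delta).
\]
\end{lemma}

\begin{proof}
Each monomial of $\varphi$ has three distinct variables. Hence
\[
\mathbb E\,\varphi(g)\ip{g}{u}_+^2=\varphi(u)\,\mathbb E\,\mathrm{He}_3(\xi)\xi_+^2=\sqrt{2/\pi}\,\varphi(u),
\]
where $\xi\sim N(0,1)$. Clipping changes the selection probability by at most $d^{-10}\varphi(g)^2/2$. Since $\mathbb E\varphi^2\le d^2$, fact (F4) bounds the resulting error by $O(\delta)$.

Apply Bernstein's inequality on a $\delta$-net of the sphere. The logarithm of its size is at most $D'\log(3/\delta)=o(\delta^2p)$. By (F1), the empirical average is $O(1)$-Lipschitz on the sphere, as is its mean. The estimate therefore extends to all $u$.
\end{proof}

Fix $1/2<\alpha<3/2$, and set
\[
c=\tfrac1{10}\min\big(\alpha-\tfrac12,\tfrac32-\alpha\big),\qquad
m=\lceil d^{200/c}\rceil,\qquad j=\big\lceil2m^{1-\alpha/2}s^{1/4}\big\rceil .
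\]
Then $m^{-c}\le\delta^{25}$ and $m^{1/2+4c}\le j\le m^{1-5c}$. Put
\[
\lambda_*=\big(\sqrt{m-1}-\sqrt{m-j-3}\big)^2,\qquad
\lambda=(1-\delta^{12})\lambda_*\sim m^{1-\alpha}\sqrt s .
\]

\begin{lemma}\label{edge}
Let $U$ be a Gaussian $(m-1)\times(m-j-3)$ matrix. With probability $1-O(m^{-4})$, we have $U^\top U\succeq(\lambda+1)I$ and
\[
M:=I-U(U^\top U-\lambda I)^{-1}U^\top=M_0-\sum_{l=1}^{D'}\beta_lf_lf_l^\top .
\]
Here the $f_l$ are orthonormal, $D\le D'\asymp j\delta^{15}$, and the $\beta_l$ are positive and nonincreasing. Both $\beta_1$ and $\beta_D$ equal $(1+O(\delta))\delta^{-12}$. Moreover,
\[
\kappa:=\operatorname{tr}M_0\asymp j,\qquad \|M_0\|\le\delta^{-10},\qquad \|M_0\|_F^2\le Cj\delta^{-10}.
\]
\end{lemma}

\begin{proof}
Write the eigenvalues of $U^\top U$ in increasing order as $\lambda_*(1+\xi_l)$. By (F1), $\xi_1\ge-\delta^{13}$. The matrix $M$ has eigenvalue $1$ with multiplicity $j+2$. Its other eigenvalues are $-\beta_l$, where $\beta_l=(1-\delta^{12})/(\delta^{12}+\xi_l)$.

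By \cite[Theorem 1.1]{GT}, the expected spectral distribution of $U^\top U/(m-1)$ is within $O(m^{-1/2})$ of the Marchenko--Pastur law in Kolmogorov distance. This holds uniformly for aspect ratios in $[1/2,1]$. Replacing one row changes any eigenvalue count by at most two. Apply the bounded-differences inequality at $m$ quantiles. It follows that all counts are within $O(m^{1/2+c})$ of their Marchenko--Pastur predictions.

For $0<u\le1$, the Marchenko--Pastur density predicts $\Theta(ju^{3/2})$ indices with $\xi_l\le u$. Thus $\xi_D\le\delta^{13}$, and the number $D'$ of indices with $\xi_l\le\delta^{10}$ is of order $j\delta^{15}$.

The Stieltjes transform of that law at its lower edge predicts
\[
\sum_l1/\xi_l=\sqrt{(m-j-3)\lambda_*}\le(j+2)/2 .
\]
Integration by parts therefore gives $\sum_{l>D'}\beta_l\le(j+2)/2+O(m^{1/2+c}\delta^{-10})\le2j/3$. The claims about $M_0$ follow.
\end{proof}

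\begin{theorem}\label{np}
Let $\X=\R^n$ or $\R^n_+$ and $C_0m\le n\le m^K$, and fix $1/2<\alpha<3/2$. There is a constant $C$ with the following property. If a polynomial-time algorithm solves (\ref{unc}) with exponent $\alpha$ to accuracy $m^{-C}$ on a positive fraction of Gaussian matrices, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
We decide whether the graph has a clique of size $k$, where $2\le k\le d$. Define
\[
\vartheta_l=\tfrac14+d^{-5}\sqrt{4(1-1/l)/(27\pi)},\qquad \vartheta=\tfrac12(\vartheta_{k-1}+\vartheta_k).
\]
The gap $\vartheta_k-\vartheta_{k-1}$ is at least $d^{-7}/C$, which is much larger than $\delta$.

\emph{Construction.} Sample $A$, solve (\ref{lp}), and again work under $\Q$. Let $J_0$ contain the $j$ indices of $\Lambda$ with the smallest $\omega_i$, and put $T=(S\cup\Lambda)\setminus J_0$. Choose a three-dimensional space $V\subset\R^T$ containing $\omega_T$, $\one_S$ and $\one_{T\setminus S}$. Let $N$ be its orthogonal complement in $\R^T$.

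The restriction $U$ of $A'$ to $N$ is Gaussian. It is independent of the restriction to $V\oplus\R^{J_0}$. Apply Lemma \ref{edge}, put $p=\lfloor\delta^{12}\kappa/\vartheta\rfloor$, and let $J_1$ be the first $p$ indices of $J_0$.

On $V\oplus\R^{J_1}$ we can write $A'h=G\tilde h$, with $G$ Gaussian given $U$. Here $\tilde h=(I-\tilde\omega\tilde\omega^\top)^{1/2}h$, and $\tilde\omega$ is the projection of $\omega/\sqrt{1+\|\omega\|^2}$ onto this space. Since $\|\tilde\omega_{J_1}\|^2\le j/(m-s)$,
\begin{equation}\label{white}
\|h\|^2\le CL\|\tilde h\|^2,\qquad \|(h-\tilde h)_{J_1}\|\le\delta\|\tilde h\| .
\end{equation}
If $h$ is supported on $J_1$, then also $\|h-\tilde h\|\le\delta\|h\|$.

Let $\hat G$ have rows $f_l^\top G$ for $l\le D'$, and let $g_i=\hat Ge_i$ for $i\in J_1$. Select $J\subseteq J_1$ as in Lemma \ref{steer}. By (F1), $\|\hat G\|\le2\sqrt p$ and $\|\hat G|_V\|\le\delta\sqrt p$. The Hanson--Wright inequality and a net give
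\[
\|G^\top M_0G-\kappa I\|\le C\big(\sqrt p\,\|M_0\|_F+p\|M_0\|\big)=O(\delta\kappa).
\]
Note that $\lambda L=o(\delta\kappa)$. Taking a Schur complement, we get
\begin{equation}\label{schur}
\min_{v\in h+N}\big(\|A'v\|^2-\lambda\|v\|^2\big)
=(1+O(\delta))\kappa\|\tilde h\|^2-\sum_{l\le D'}\beta_l(\hat G\tilde h)_l^2 .
\end{equation}

We apply Lemma \ref{local} with $H=S$, $I=(T\setminus S)\cup J$ and $\bar y=y-P^{-1}B^{-\top}\one_{J_0\setminus J}$, where $P$ is large enough to preserve the other slacks. Then $q=\one_S$ and $1\le\lambda=o(s)$. For $v$ supported on $T\cup J$, define
\begin{align*}
Q(v)&:=\|Av\|^2-\lambda R(v)\\
&=\|A'v\|^2-\lambda\|v\|^2+(t^2-\lambda/s)\ell(v)^2+\tfrac\lambda s\big(\sigma(v)-\ell(v)\big)^2 .
\end{align*}
The last two terms are nonnegative. We determine the sign of $Q$ on the cone $\mathcal C=\R^T\oplus\R^J_+$.

\emph{No clique of size $k$.} Let $h\in V\oplus\R^J_+$. By Cauchy--Schwarz and Lemma \ref{steer},
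\[
\|\hat Gh_J\|^2\le\|h_J\|^2\max_{\|u\|=1}\sum_{i\in J}\ip{g_i}{u}_+^2
\le p\big(\vartheta_{k-1}+O(\delta)\big)\|h_J\|^2 .
\]
With (\ref{white}), this gives $\|\hat G\tilde h\|^2\le p(\vartheta_{k-1}+O(\delta))\|\tilde h\|^2$. Hence (\ref{schur}) is at least $\kappa(1-\vartheta_{k-1}/\vartheta-O(\delta))\|\tilde h\|^2\ge0$. Therefore $Q\ge0$ on $\mathcal C$.

\emph{A clique of size $k$.} Let $u\in\R^D$ maximize $\varphi$ on the sphere. Let $h\in\R^J_+$ be the unit vector proportional to $(\ip{g_i}{u}_+)_{i\in J}$. The sum in (\ref{schur}) is at least
\[
\beta_D\ip{u}{\hat G\tilde h}^2\ge\kappa\big(\vartheta_k/\vartheta-O(\delta)\big).
\]
The minimizer $v^*$ in (\ref{schur}) satisfies $\|v^*\|\le P$, $\sigma(v^*)=0$ and $\ell(v^*)=\|h\|_1\le\sqrt p$. Thus $t^2\ell(v^*)^2\le CLp=o(\delta\kappa)$. It follows that $Q(v^*)\le-\kappa d^{-7}/C\le-1$.

\emph{The observation.} Put $z_0=\one_{T\setminus S}$. Choose $z$, supported on $S\cup\Lambda$, so that the gradient of $\Psi$ in these coordinates vanishes at $z_0$. This means solving $B^\top B(z_0-z)=\frac\lambda2\nabla R(z_0)$, so $\|z\|\le P$. On $\K$ we then have
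\[
\Psi(v)=\Psi(z_0)+Q(v-z_0)/\lambda,\qquad v-z_0\in\mathcal C .
\]
Without the clique, $\inf_\K\Psi=\Psi(z_0)$. With it, the point $z_0+v^*/\|v^*\|\in\K$ has value at most $\Psi(z_0)-1/P$. Case (b) of Lemma \ref{local} completes the reduction, and $\gamma=\lambda\sqrt s\sim m^{-\alpha}\|b\|^2$.
\end{proof}

\begin{remark}
Both reductions can be run on a Turing machine that generates the digits of $A$ on demand. They use linear programming, comparisons, inverses, square roots and eigenvectors. Whp, all multipliers, denominators, eigenvalue gaps and compared differences exceed $2^{-P}$ in magnitude. This follows from the bounded densities above and Gaussian polynomial anti-concentration \cite{CW}, with a union bound over the $2^{P}$ possible bases. Polynomially many digits therefore determine every discrete choice and every requested digit of $b$ and $\gamma$.
\end{remark}

\section{Discussion and conclusion}\label{dis}
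The difficulty of global $L_1/L_2$ minimization does not depend on a specially designed sensing matrix. Under rETH it persists, at inverse-polynomial accuracy, for almost every wide Gaussian matrix. For the unconstrained model, the boundary between tractability and hardness is $\gamma/\|b\|^2=m^{-1/2}$, up to arbitrarily small powers of $m$.

The hard observations are close to measurements of a sparse signal: $\|b-Aq\|=o(\|b\|)$, and $q$ has $O(m^{1-c})$ nonzero entries. Our lower bounds thus concern accurate optimization with $b$ depending on $A$. They exclude neither constant-factor approximation nor approximate signal recovery.

We have not determined the complexity at $\alpha=1/2$. Nor have we replaced rETH by $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for the constrained model or for $\alpha\ge3/2$.

\end{document}
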